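\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Fb}{\overline{F}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Tail expectile curves and identification of distributions:\\ sharp thresholds for a class of generalized extremiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The expected shortfall of an integrable random variable, viewed as a function of its level, determines the distribution. Replacing the underlying square loss by the expectile loss of level $\delta$ gives a generalized extremile known as the tail expectile. We ask whether its curve, for fixed $\delta$, still determines the distribution. The curve separates all distributions with finite mean if and only if $\delta\le 2/3$, all distributions with finite variance if and only if $\delta\le 3/4$, and all bounded distributions if and only if $\delta\le 4/5$. We find the exact threshold for every moment order $p\ge1$. For an integrable distribution with extreme value index $\gamma<1$ we give an explicit level below which it is determined. Above that level it is not, under a regularity condition on the density. For the normal and exponential distributions the level is $(1+e^2)/(2+e^2)\approx0.893$. Finally, two curves together determine any integrable distribution, provided that their levels avoid an explicit arithmetic relation.
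\end{abstract}

\section{Introduction}\label{sec:intro}

Quantiles, expectiles and extremiles are usually studied as curves indexed by a level, and each of these curves determines an integrable distribution. For expectiles see \cite{NP1987}. For the extremiles of \cite{DGS2019} this follows from the classical characterization by expected maxima; see \cite{Hoeffding1953} and \cite{Chan1967}. \cite{DGH2024} placed the three concepts in one framework. Given a distribution function $D_\tau$ on $[0,1]$ and a loss function $\ell_\delta$, the generalized extremile of $X\sim F_X$ is
\begin{equation}\label{eq:def}
e_{\tau,\delta}(X)=\argmin_{c\in\R}\E\big[\ell_\delta(X_{D_\tau},c)-\ell_\delta(X_{D_\tau},0)\big],
\qquad X_{D_\tau}\sim D_\tau\circ F_X .
\end{equation}
One pair appears both in their simulation study and in their analysis of natural disasters. It combines the expected shortfall distortion with the expectile loss:
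\begin{equation}\label{eq:pair}
D_\tau(u)=\frac{(u-\tau)_+}{1-\tau},\quad \tau\in[0,1),
\qquad
\ell_\delta(x,c)=\big|\delta-1_{\{x\le c\}}\big|\,(x-c)^2,\quad\delta\in(0,1).
\end{equation}
The resulting functional is the $\delta$th expectile of the part of the distribution beyond its $\tau$th quantile. It is a tail risk measure in the sense of \cite{LW2021}. \cite{FLWW2024} call it the \emph{tail expectile} and show that it is elicitable jointly with the quantile.

In the data analysis of \cite{DGH2024} the level $\delta$ is fixed, and a loss distribution is summarized by the curve $\tau\mapsto e_{\tau,\delta}(X)$. It is natural to ask whether this summary loses information.
\begin{center}
\emph{Does the curve $\tau\mapsto e_{\tau,\delta}(X)$ determine the distribution of $X$?}
\end{center}
For $\delta=1/2$ the curve is expected shortfall, and differentiating $(1-\tau)e_{\tau,1/2}(X)$ recovers the quantile function. To our knowledge the question has not been studied for any other $\delta$. Since the loss is strictly convex and both ingredients in \eqref{eq:pair} characterize distributions separately, one might expect a positive answer for all $\delta$.

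Our main contribution is to show that the answer changes at explicit levels. Among distributions with a finite absolute moment of order $p\in[1,\infty]$, the curve determines the distribution if and only if $\delta\le\delta_p$, where
\[
\delta_1=\tfrac23,\qquad \delta_2=\tfrac34,\qquad \delta_\infty=\tfrac45 .
\]
Here $p=\infty$ refers to bounded distributions, and the general formula is in Theorem~\ref{thm:moments}. The failure also affects standard models. Theorem~\ref{thm:mda} gives the critical level for distributions with a regular upper tail, as a function of the extreme value index. It shows that a normal distribution is determined if $\delta<(1+e^2)/(2+e^2)\approx0.893$. For larger $\delta$ it shares its whole curve with infinitely many distributions that have a different mean. Theorem~\ref{thm:two} shows that a second level $\delta$ restores uniqueness, with at most countably many exceptional choices.

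The closest earlier results come from reliability theory. One percentile residual life function does not determine a life distribution, whereas two do, under regularity conditions, if a certain ratio of logarithms is irrational; see \cite{AB1983}, \cite{Joe1985} and \cite{Lin2009}. Theorem~\ref{thm:two} is an analogue of that result, and the last step of its proof is the same periodicity argument. In risk management, \cite{ALW2022} recover distributions from the curve of probability equivalent levels of value-at-risk and expected shortfall. They arrive at a differential equation with an advanced argument, and find non-Pareto solutions for constant curves. In our problem the equation is nonlinear in the distribution, and uniqueness depends on both the level and the tail.

In Section~\ref{sec:properties} we derive the basic equation and describe the structure of two distributions with the same curve. Section~\ref{sec:identification} contains the main results and applies them to common models. Section~\ref{sec:conclusion} lists what remains open. The longer proofs are in the Appendices.

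\section{Tail expectile curves and their properties}\label{sec:properties}

\subsection{Definitions and a basic equation}

We write $\cL^p$, $p\in[1,\infty]$, for the usual spaces of random variables, and $U$ for a uniform random variable on $(0,1)$. Except in Section~\ref{sec:inversion}, we always use the pair \eqref{eq:pair}. We call $\tau\mapsto e_{\tau,\delta}(X)$, $\tau\in[0,1)$, the \emph{$\delta$-curve} of $X$. The following terminology is borrowed from the moment problem.

\begin{definition}
A random variable $X\in\cL^1$ is $\delta$-determinate if every $Y\in\cL^1$ with the same $\delta$-curve has the same distribution as $X$. Otherwise $X$ is $\delta$-indeterminate.
\end{definition}

It is convenient to work with $v=1-\tau$ and with
\begin{equation}\label{eq:beta}
\beta=\frac{2\delta-1}{1-\delta}\in(-1,\infty),\qquad\text{so that}\qquad\delta=\frac{1+\beta}{2+\beta}.
\end{equation}
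For $X\in\cL^1$ let $\Fb=1-F_X$, let $x^*\le\infty$ be the right endpoint of the distribution, and put
\[
q(v)=F_X^{-1}(1-v),\qquad L(v)=\int_0^vq(w)\dd w,\qquad \pi(x)=\E[(X-x)_+],\qquad c(v)=e_{1-v,\delta}(X).
\]
Here $F_X^{-1}$ is the left-continuous inverse, so that $q(v)>x$ if and only if $\Fb(x)>v$. We add a subscript when several random variables are involved. The completed graph of $q$ is
\[
\Gamma_X=\big\{(v,x)\in(0,1]\times\R:\ P(X>x)\le v\le P(X\ge x)\big\}.
\]
If $(v,x)\in\Gamma_X$, then $q\ge x$ on $(0,v)$ and $q\le x$ on $[v,1)$. Since $\pi(x)=\int_0^1(q(w)-x)_+\dd w$, this gives
\begin{equation}\label{eq:dual}
L(v)=vx+\pi(x)\qquad\text{for }(v,x)\in\Gamma_X .
\end{equation}
This is the well-known conjugacy between $L$ and $\pi$; see \cite{OR2002} and \cite{RU2002}.

\begin{lemma}\label{lem:basic}
Let $X\in\cL^1$. The function $c$ is continuous and non-increasing on $(0,1]$, tends to $x^*$ as $v\downarrow0$, and satisfies
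\begin{equation}\label{eq:basic}
v\,c(v)=L(v)+\beta\,\pi(c(v)),\qquad v\in(0,1].
\end{equation}
If $\beta\ge0$, then $c(v)$ is the only solution $x$ of $vx=L(v)+\beta\pi(x)$.
\end{lemma}

\begin{proof}
The variable $X_{D_{1-v}}$ is distributed as $q(vU)$. With $\psi(y)=y+\beta y_+$, the first order condition in \eqref{eq:def} reads
\begin{equation}\label{eq:foc}
\E[\psi(q(vU)-c)]=\frac1v\int_0^v\psi(q(w)-c)\dd w=0 .
\end{equation}
The left-hand side is continuous in $(v,c)$, strictly decreasing in $c$ and non-increasing in $v$. Hence its root is continuous and non-increasing in $v$. The root lies between $q(v-)$ and $x^*$, which gives the limit. It also gives $\int_0^v(q(w)-c(v))_+\dd w=\pi(c(v))$, and so \eqref{eq:basic}. For $\beta\ge0$ the map $x\mapsto vx-\beta\pi(x)$ is strictly increasing.
\end{proof}

\subsection{Inversion for losses close to the square loss}\label{sec:inversion}

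For $\delta<2/3$ the curve can be inverted by a fixed point iteration. The argument applies to a wider class of losses. Keep $D_\tau$ as in \eqref{eq:pair} and take
\begin{equation}\label{eq:genloss}
\ell(x,c)=\int_0^{x-c}\psi(y)\dd y,\qquad \psi(y)=\psi_0+y+\int(y-t)_+\,\nu(\mathrm{d}t),
\end{equation}
where $\psi_0\in\R$ and $\nu$ is a compactly supported signed measure with total variation $\|\nu\|<1$. Up to a positive factor, the expectile loss with $\delta<2/3$ is the case where $\psi_0=0$ and $\nu$ is a mass $\beta$ at zero. For a function $c$ on $(0,1]$ and a bounded function $\Lambda$ on $[0,1]$, put $T_c\Lambda(0)=0$ and
\[
T_c\Lambda(v)=v\,(c(v)-\psi_0)-\int\sup_{0\le w\le v}\big\{\Lambda(w)-w(c(v)+t)\big\}\,\nu(\mathrm{d}t).
\]

\begin{proposition}[Stable inversion]\label{prop:inversion}
Let $X,Y\in\cL^1$, and let $c_X(v)$ and $c_Y(v)$ be their generalized extremiles for $D_{1-v}$ and the loss \eqref{eq:genloss}. Then the iterates $T_{c_X}^k0$ converge uniformly to $L_X$, and
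\[
\|L_X-L_Y\|_\infty\le\frac{1+\|\nu\|}{1-\|\nu\|}\,\sup_{0<v\le1}v\,|c_X(v)-c_Y(v)| .
\]
\end{proposition}

\begin{proof}
The slopes of $\psi$ lie between $1-\|\nu\|$ and $1+\|\nu\|$, so $c_X(v)$ is the unique root of \eqref{eq:foc} for this $\psi$. Since $\int_0^v(q(w)-x)_+\dd w=\max_{0\le w\le v}\{L(w)-wx\}$, that equation says $T_{c_X}L_X=L_X$. Both claims now follow from
\[
|T_c\Lambda(v)-T_{\tilde c}\tilde\Lambda(v)|\le\|\nu\|\,\|\Lambda-\tilde\Lambda\|_\infty+(1+\|\nu\|)\,v\,|c(v)-\tilde c(v)| . \qedhere
\]
\end{proof}

\subsection{Two distributions with the same curve}\label{sec:structure}

We return to the expectile loss. For $\delta\ge2/3$ the contraction argument fails, and we study the region between two quantile functions instead. For $X,Y\in\cL^1$ put
\[
A(v)=\int_0^v|q_X(w)-q_Y(w)|\dd w,\qquad B(x)=\int_x^\infty|F_X(y)-F_Y(y)|\dd y .
\]
These functions measure the area of that region along its two axes. The total area $W=A(1)=B(-\infty)$ is the Wasserstein distance between the two distributions. The next lemma says that the signed area is the same function of the unsigned area along either axis. The results of this subsection are proved in Appendix~\ref{app:structure}.

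\begin{lemma}\label{lem:area}
For any $X,Y\in\cL^1$ there is a Lipschitz function $s:[0,W]\to\R$ with $s(0)=0$ such that
\[
L_X-L_Y=s\circ A\qquad\text{and}\qquad\pi_X-\pi_Y=s\circ B .
\]
Moreover, $A(v)=B(x)$ for all $(v,x)\in\Gamma_X\cap\Gamma_Y$.
\end{lemma}

The function $s$ does not depend on $\delta$. In terms of $s$, equality of two curves leads to a linear equation.

\begin{proposition}[Self-similarity]\label{prop:similar}
Suppose that $X,Y\in\cL^1$ have different distributions and the same $\delta$-curve. Then $\beta>1$, and
\begin{equation}\label{eq:similar}
B(c(v))=A(v)/\beta\quad\text{for }v\in(0,1],\qquad s(u)=-\beta\,s(u/\beta)\quad\text{for }u\in[0,W].
\end{equation}
\end{proposition}

From this we obtain a criterion that involves $X$ only.

\begin{definition}
An orbit of $X$ is a sequence $(v_n,x_n)_{n\ge0}$ in $\Gamma_X$ with $x_{n+1}=c(v_n)$ for all $n$.
\end{definition}

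For continuous $F_X$, this says that $x_{n+1}$ is the $\delta$th expectile of $X$ given $X>x_n$. By \eqref{eq:dual} and \eqref{eq:basic}, every orbit satisfies
\begin{equation}\label{eq:orbit}
v_n(x_{n+1}-x_n)=\pi(x_n)+\beta\,\pi(x_{n+1}).
\end{equation}

\begin{proposition}[Orbit criterion]\label{prop:orbit}
If $X\in\cL^1$ is $\delta$-indeterminate, then $\beta>1$ and $X$ has an orbit such that $x_n$ increases strictly to $x^*$ and
\begin{equation}\label{eq:slow}
\inf_{n\ge0}\beta^n\pi(x_n)>0 .
\end{equation}
\end{proposition}

The proofs also show where the two distributions must differ.

\begin{corollary}\label{cor:cross}
Suppose that $X,Y\in\cL^1$ have different distributions and the same $\delta$-curve. Then
\begin{itemize}
\item[(i)] $F_X-F_Y$ takes both signs on $(x,x^*)$, for every $x<x^*$;
\item[(ii)] $\int_{-\infty}^{c(1)}|F_X(y)-F_Y(y)|\dd y=(1-1/\beta)W>0$.
\end{itemize}
\end{corollary}

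Thus the curve determines the distribution once the latter is known near its right endpoint, or below its ordinary $\delta$th expectile $c(1)$.

\section{Identification}\label{sec:identification}

We call $X\in\cL^1$ \emph{smooth} if $q$ is continuously differentiable on $(0,1)$ with $q'<0$. Equivalently, $X$ is concentrated on an open interval on which it has a continuous positive density $f_X$. Our negative results take the following form.

\begin{definition}
A smooth $X$ is strongly $\delta$-indeterminate if for every $\zeta\in(0,1)$ there is a smooth $Y$, with the same support and the same $\delta$-curve, such that $|f_X/f_Y-1|\le\zeta$ in the interior of the support and $\E[Y]\ne\E[X]$.
\end{definition}

In this case infinitely many such distributions share the curve of $X$, and they belong to $\cL^p$ whenever $X$ does. Theorems~\ref{thm:moments} and~\ref{thm:mda} are proved in Appendix~\ref{app:identification}.

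\subsection{Moment conditions}

Put $\beta_1=1$ and $\beta_\infty=3$. For $1<p<\infty$ let $\beta_p$ be the unique root in $(1,3)$ of
\begin{equation}\label{eq:betap}
\beta\,(\beta-1)^{p-1}=2^{p-1}.
\end{equation}
Let $\delta_p=(1+\beta_p)/(2+\beta_p)$. In particular $\delta_1=2/3$, $\delta_2=3/4$ and $\delta_\infty=4/5$.

\begin{theorem}\label{thm:moments}
Let $p\in[1,\infty]$ and $\delta\in(0,1)$.
\begin{itemize}
\item[(i)] \textbf{[Uniqueness]} If $\delta\le\delta_p$, then every $X\in\cL^1$ with $X_+\in\cL^p$ is $\delta$-determinate.
\item[(ii)] \textbf{[Non-uniqueness]} If $\delta>\delta_p$, then there is a nonnegative smooth $X\in\cL^p$ that is strongly $\delta$-indeterminate.
\end{itemize}
Hence the $\delta$-curve separates the distributions of the elements of $\cL^p$ if and only if $\delta\le\delta_p$.
\end{theorem}

\begin{remark}
Part (i) allows atoms and gaps in the support, and the competing variable $Y$ only needs to be integrable. Its proof shows that \eqref{eq:slow} forces the mean excess over $x_n$ to be at least a constant times $(2/(\beta-1))^n$. This is the origin of \eqref{eq:betap}. The bound is approached by distributions that concentrate their mass just to the right of the points $x_n$, and the examples in part (ii) are of this type.
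\end{remark}

\subsection{Distributions with a regular upper tail}

For standard models the critical level depends only on the extreme value index. For $\gamma<1$ and $t>0$ let $h_\gamma(t)=(t^{-\gamma}-1)/\gamma$, with $h_0(t)=-\ln t$. We use the following assumptions.
\begin{itemize}
\item[\textbf{(A1)}] There is a positive function $a$ such that $\{q(tv)-q(v)\}/a(v)\to h_\gamma(t)$ as $v\downarrow0$, for every $t>0$.
\item[\textbf{(A2)}] $X$ is smooth, and $q'(tv)/q'(v)\to t^{-\gamma-1}$ as $v\downarrow0$, for every $t>0$.
\end{itemize}
Assumption \textbf{(A1)} says that $F_X$ lies in the max-domain of attraction with index $\gamma$ \citep[Theorem 1.1.6]{dHF2006}. Assumption \textbf{(A2)} is a condition of von Mises type. By the uniform convergence theorem for regularly varying functions \citep[Theorem 1.5.2]{BGT1987}, its convergence is uniform for $t$ in compact subsets of $(0,\infty)$. Integrating over $t$ shows that it implies \textbf{(A1)} with $a(v)=-vq'(v)$.

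Define
\begin{equation}\label{eq:betagamma}
\beta^*(\gamma)=\Big(\frac{1+\gamma}{1-\gamma}\Big)^{(1-\gamma)/\gamma}\quad\text{for }0<|\gamma|<1,
\qquad\beta^*(0)=e^2,\qquad\beta^*(\gamma)=\infty\quad\text{for }\gamma\le-1 .
\end{equation}
Let $\delta^*(\gamma)=(1+\beta^*(\gamma))/(2+\beta^*(\gamma))$, read as $1$ for $\gamma\le-1$.

\begin{theorem}\label{thm:mda}
Let $X\in\cL^1$, $\gamma<1$ and $\delta\in(0,1)$.
\begin{itemize}
\item[(i)] \textbf{[Uniqueness]} If \textbf{(A1)} holds and $\delta<\delta^*(\gamma)$, then $X$ is $\delta$-determinate.
\item[(ii)] \textbf{[Non-uniqueness]} If \textbf{(A2)} holds and $\delta>\delta^*(\gamma)$, then $X$ is strongly $\delta$-indeterminate.
\end{itemize}
\end{theorem}

\begin{remark}
For $|\gamma|<1$, the number $\delta^*(\gamma)$ is the level at which the expectile of the generalized Pareto variable $h_\gamma(U)$ equals twice its mean. As before, part (i) makes no assumption on the competing variable beyond integrability.
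\end{remark}

\subsection{Two expectile levels}

If one of two levels is at most $2/3$, its curve already determines the distribution. For two larger levels we have the following result.

\begin{theorem}\label{thm:two}
Let $\delta,\tilde\delta\in(2/3,1)$, with corresponding values $\beta,\tilde\beta$ in \eqref{eq:beta}. Suppose that $\ln\beta/\ln\tilde\beta$ is not a ratio of two odd integers. If $X,Y\in\cL^1$ have the same $\delta$-curve and the same $\tilde\delta$-curve, then they have the same distribution.
\end{theorem}

\begin{proof}
Suppose not, and put $g(t)=e^ts(We^{-t})$ for $t\ge0$, with $s$ from Lemma~\ref{lem:area}. This function is continuous and not identically zero. By Proposition~\ref{prop:similar},
\[
g(t+\ln\beta)=-g(t)\qquad\text{and}\qquad g(t+\ln\tilde\beta)=-g(t).
\]
Extend $g$ to $\R$ with period $2\ln\beta$. Both relations then hold on $\R$. If $\ln\beta/\ln\tilde\beta$ is irrational, $g$ has two incommensurable periods, so it is constant and hence zero. Otherwise $l\ln\beta=k\ln\tilde\beta$ for positive integers $k,l$ of different parity. Then $(-1)^lg=(-1)^kg$, and again $g=0$. Both cases give a contradiction.
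\end{proof}

\subsection{Applications of the results}

Table~\ref{tab:levels} lists the critical level for some common distributions, all of which satisfy \textbf{(A2)}.

\begin{table}[htb]
\centering
\caption{Critical levels. Each distribution is $\delta$-determinate for $\delta<\delta^*(\gamma)$ and strongly $\delta$-indeterminate for $\delta>\delta^*(\gamma)$.}
\label{tab:levels}
\medskip
\begin{tabular}{l|c|c|l}
\hline
distribution & $\gamma$ & $\beta^*(\gamma)$ & $\delta^*(\gamma)$\\
\hline
uniform & $-1$ & $\infty$ & $1$\\
Beta with second parameter $2$ & $-1/2$ & $27$ & $28/29\approx0.966$\\
normal, exponential, lognormal & $0$ & $e^2$ & $(1+e^2)/(2+e^2)\approx0.893$\\
Student or Pareto, tail exponent $4$ & $1/4$ & $125/27$ & $152/179\approx0.849$\\
Student or Pareto, tail exponent $3$ & $1/3$ & $4$ & $5/6\approx0.833$\\
Student or Pareto, tail exponent $2$ & $1/2$ & $3$ & $4/5$\\
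\hline
\end{tabular}
\end{table}

The settings used by \cite{DGH2024} fall on both sides of the thresholds. Their second simulation study takes a standard normal distribution and $\delta\in\{0.1,0.9,0.95\}$. The curve for $\delta=0.1$ determines this distribution, and Proposition~\ref{prop:inversion} recovers it. Neither the curve for $\delta=0.9$ nor the one for $\delta=0.95$ determines it. These two levels correspond to $\beta=8$ and $\tilde\beta=18$. Since $\ln8/\ln18$ is irrational, the two curves together do determine it, by Theorem~\ref{thm:two}.

Their disaster data are displayed for $\delta\in\{0.25,0.5,0.75\}$. At the first two levels the population curve determines every integrable distribution. The third level equals $\delta_2$. There the curve determines every distribution with finite variance, while for each $p\in[1,2)$ it fails to separate the distributions with a finite moment of order $p$.

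\section{Concluding remarks and further discussion}\label{sec:conclusion}

Raising $\delta$ makes the tail expectile more conservative at every level $\tau$. We have shown that beyond explicit values of $\delta$ it also makes the curve less informative, to the point where the mean can no longer be read from it. This does not affect the estimation of $e_{\tau,\delta}(X)$ itself. It matters when distributions are compared, tested or calibrated through a single curve. A level $\delta\le2/3$, or two levels as in Theorem~\ref{thm:two}, avoids the problem for all integrable distributions.

Three questions remain open. First, Theorem~\ref{thm:mda} does not cover the single value $\delta=\delta^*(\gamma)$. Second, we do not know whether the arithmetic condition in Theorem~\ref{thm:two} is necessary; it excludes, for instance, the pair $\delta=0.75$, $\tilde\delta=0.9$. Third, our method uses the conjugacy \eqref{eq:dual}, which is tied to the expected shortfall distortion. It does not settle the same question for the expectile loss combined with the distortion that defines ordinary extremiles.

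\appendix
\numberwithin{equation}{section}
\bigskip
\noindent{\Large\textbf{Appendices}}

\section{Proofs of results in Section~\ref{sec:structure}}\label{app:structure}

Throughout this appendix, $\Delta_L=L_X-L_Y$ and $\Delta_\pi=\pi_X-\pi_Y$.

\subsection*{Proof of Lemma~\ref{lem:area}}

On $(0,1)\times\R$ define
\[
\sigma(w,y)=1_{\{q_X(w)>y\}}-1_{\{q_Y(w)>y\}}=1_{\{\Fb_X(y)>w\}}-1_{\{\Fb_Y(y)>w\}} .
\]
By Fubini's theorem, $\Delta_L(v)$ and $A(v)$ are the integrals of $\sigma$ and $|\sigma|$ over $\{w<v\}$. Likewise, $\Delta_\pi(x)$ and $B(x)$ are their integrals over $\{y>x\}$. With $Q_1=\{w<v,\,y<x\}$ and $Q_2=\{w>v,\,y>x\}$ we obtain
\begin{equation}\label{eq:quadrants}
A(v)-B(x)=\int_{Q_1}|\sigma|-\int_{Q_2}|\sigma|,\qquad
\Delta_L(v)-\Delta_\pi(x)=\int_{Q_1}\sigma-\int_{Q_2}\sigma .
\end{equation}
For $(w,y)\in Q_1$ and $(w',y')\in Q_2$ we have $\sigma(w,y)\sigma(w',y')\ge0$. Indeed, if $\sigma(w',y')=1$, then $q_X(w)\ge q_X(w')>y'>y$, so $\sigma(w,y)\ge0$. The case $\sigma(w',y')=-1$ is symmetric.

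Suppose that $A(v)=B(x)$. Then the two integrals of $|\sigma|$ in \eqref{eq:quadrants} are equal. Either both vanish, or $\sigma$ takes a nonzero value on each of $Q_1$ and $Q_2$. In the second case $\sigma$ does not change sign on $Q_1\cup Q_2$, by the previous paragraph. In both cases $\Delta_L(v)=\Delta_\pi(x)$.

The function $A$ maps $[0,1]$ onto $[0,W]$, and $|\Delta_L(v)-\Delta_L(v')|\le|A(v)-A(v')|$. Hence $s(A(v))=\Delta_L(v)$ defines a Lipschitz function with $s(0)=0$. Given $x$, choose $v$ with $A(v)=B(x)$. Then $\Delta_\pi(x)=\Delta_L(v)=s(B(x))$.

Finally, if $(v,x)\in\Gamma_X\cap\Gamma_Y$, both indicators in $\sigma$ equal one on $Q_1$ and zero on $Q_2$. So $A(v)=B(x)$ by \eqref{eq:quadrants}. \qed

\subsection*{Proof of Proposition~\ref{prop:similar}}

By Lemma~\ref{lem:basic}, $X$ and $Y$ have the same right endpoint $x^*$, and
\begin{equation}\label{eq:difference}
\Delta_L(v)=-\beta\,\Delta_\pi(c(v)),\qquad v\in(0,1].
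\end{equation}
The total variation of $\Delta_L$ on $(0,v]$ is $A(v)$. Since $c$ is continuous and monotone, the total variation of $\Delta_\pi\circ c$ on $(0,v]$ equals that of $\Delta_\pi$ between $c(v)$ and $x^*$, which is $B(c(v))$. Hence $A(v)=|\beta|B(c(v))$.

Taking $v=1$ gives $0<W\le|\beta|W$. As $\beta>-1$, we get $\beta\ge1$. By Lemma~\ref{lem:area}, equation \eqref{eq:difference} now reads $s(A(v))=-\beta s(A(v)/\beta)$, and \eqref{eq:similar} follows. If $\beta=1$, then $s=0$ and $L_X=L_Y$, which is excluded. \qed

\subsection*{Proof of Proposition~\ref{prop:orbit} and Corollary~\ref{cor:cross}}

Let $Y\in\cL^1$ have the same curve as $X$ and a different distribution. Then $\beta>1$, and $s$ is not identically zero. By \eqref{eq:similar} there is a $u\in(0,W]$ with $s(u)<0<s(u/\beta)$. The maximum of $s$ on $[0,u]$ is therefore positive and is attained at some $u_0\in(0,u)$. Again by \eqref{eq:similar}, each $u_n=u_0\beta^{-n}\in(0,W)$ is a local extremum point of $s$, and $s(u_n)=(-\beta)^{-n}s(u_0)$.

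We construct an orbit with $B(x_n)=u_n$. Choose $x_0$ with $B(x_0)=u_0$, and suppose that $x_n$ has been found. Since $B$ is continuous, $\Delta_\pi=s\circ B$ has a local extremum at $x_n$. Its left and right derivatives there are
\[
P(Y\ge x_n)-P(X\ge x_n)\qquad\text{and}\qquad P(Y>x_n)-P(X>x_n).
\]
They cannot both be positive or both be negative. Hence the intervals $[P(X>x_n),P(X\ge x_n)]$ and $[P(Y>x_n),P(Y\ge x_n)]$ have a common point $v_n$. We have $v_n>0$, because $B(x_n)>0$. Thus $(v_n,x_n)\in\Gamma_X\cap\Gamma_Y$, and Lemma~\ref{lem:area} gives $A(v_n)=u_n$. By \eqref{eq:similar}, the point $x_{n+1}=c(v_n)$ satisfies $B(x_{n+1})=u_{n+1}$.

The sequence $x_n$ is strictly increasing, since $B(x_n)$ is strictly decreasing. For even $n$ we have $\pi_X(x_n)\ge\Delta_\pi(x_n)=\beta^{-n}s(u_0)$. For odd $n$ we have $\pi_X(x_n)\ge\pi_X(x_{n+1})\ge\beta^{-n-1}s(u_0)$. This proves \eqref{eq:slow}, and in particular $x_n<x^*$. By \eqref{eq:orbit}, $x_{n+1}-x_n\ge\pi_X(x_n)$. So $x_n$ cannot converge to a point below $x^*$, where $\pi_X$ is positive. This proves the proposition.

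The numbers $\Delta_\pi(x_n)=\int_{x_n}^{x^*}(F_Y(y)-F_X(y))\dd y$ alternate in sign, which gives part (i) of the corollary. Part (ii) follows from $B(c(1))=W/\beta$. \qed

\section{Proofs of results in Section~\ref{sec:identification}}\label{app:identification}

\subsection{Preliminary results}

Let $X$ be smooth and $\beta>0$. The expectile of a non-degenerate distribution lies strictly between its endpoints. Hence
\[
\phi(v)=\Fb(c(v)),\qquad v\in(0,1],
\]
is continuous and satisfies $0<\phi(v)<v$ and $q(\phi(v))=c(v)$. By the implicit function theorem applied to \eqref{eq:basic}, $c$ is twice continuously differentiable on $(0,1)$. Differentiation gives
\begin{equation}\label{eq:derivatives}
c'=\frac{q-c}{v+\beta\phi}<0,\qquad
\phi'=\frac{c'}{q'\circ\phi}>0,\qquad
\frac{c''}{c'}=\frac{q'/c'-2-\beta\phi'}{v+\beta\phi}.
\end{equation}

Let $J_0\subset(\phi(1),1)$ be a compact interval of positive length, and put $J_{n+1}=\phi(J_n)$. Then $J_n\subset(\phi^{n+1}(1),\phi^n(1))$, where $\phi^n$ denotes the $n$th iterate. The intervals $J_n$ are therefore disjoint. They tend to $0$, because $\phi$ has no fixed point in $(0,1]$.

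The next lemma is the source of all our non-uniqueness results. We change $q$ on $J_0$, compensate the effect on the curve by a change on $J_1$, and so on. The difficulty is to keep the new quantile function monotone through infinitely many steps. We do this by controlling values and slopes together, as in the graph transform method for invariant manifolds \citep{HPS1977}.

\begin{lemma}\label{lem:construct}
In the setting above, suppose that there are $N\ge0$, $m>0$ and $0<\mu<\beta m$ such that
\begin{itemize}
\item[(a)] $\phi(v)\ge mv$, $\ \phi'(v)\ge m$ and $q'(v)/c'(v)\le\mu$ for all $v\in J_n$ and $n\ge N$;
\item[(b)] $\varepsilon(\eta):=\sup\big\{|q'(w)/q'(v)-1|:\ n\ge N,\ v,w\in J_n,\ |w/v-1|\le\eta\big\}\to0$ as $\eta\downarrow0$.
\end{itemize}
Then $X$ is strongly $\delta$-indeterminate.
\end{lemma}

\begin{proof}
\emph{Step 1: the recursion.} Let $\mathcal H_n$ be the set of continuously differentiable bijections of $J_n$ that have a positive derivative and equal the identity near both endpoints. Given $\omega_n\in\mathcal H_n$, define $b_n$ on $J_n$ and $\chi_{n+1}$ on $J_{n+1}$ by
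\begin{equation}\label{eq:recursion}
b_n(v)=\frac{q(\omega_n(v))-q(v)}{\beta c'(v)},\qquad\chi_{n+1}(\phi(v))=\phi(v)+b_n(v).
\end{equation}
The function $\chi_{n+1}$ is continuously differentiable and equals the identity near the endpoints of $J_{n+1}$. Its derivative satisfies
\begin{equation}\label{eq:slope}
\chi_{n+1}'\circ\phi-1=\frac{q'}{\beta c'\phi'}\Big(\frac{q'\circ\omega_n}{q'}\,\omega_n'-1\Big)-\frac{b_n\,c''}{c'\phi'} .
\end{equation}
If $\chi_{n+1}'>0$, then $\chi_{n+1}\in\mathcal H_{n+1}$, and we put $\omega_{n+1}=\chi_{n+1}^{-1}\in\mathcal H_{n+1}$.

\smallskip
\emph{Step 2: bounds that are preserved.} Put $k=\mu/(\beta m)<1$. It suffices to treat $\zeta\in(0,1)$ with $k(1+\zeta)<1$. We claim that, for sufficiently small $\eta>0$, the bounds
\begin{equation}\label{eq:bounds}
|\omega_n(v)/v-1|\le\eta,\qquad|\omega_n'(v)-1|\le\zeta\qquad(v\in J_n)
\end{equation}
pass from $n$ to $n+1$ whenever $n\ge N$.

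Assume \eqref{eq:bounds} and write $\varepsilon=\varepsilon(\eta)$. By the mean value theorem and (a),
\begin{equation}\label{eq:value}
\Big|\frac{\chi_{n+1}(\phi(v))}{\phi(v)}-1\Big|=\frac{|b_n(v)|}{\phi(v)}
\le\frac{(1+\varepsilon)\mu\eta v}{\beta\phi(v)}\le k(1+\varepsilon)\eta .
\end{equation}
On $J_n$ we have $0<q'/c'\le\mu<\beta\phi'$, so \eqref{eq:derivatives} gives $|c''/c'|\le(2+\beta\phi')/(\beta\phi)$. Inserting this and \eqref{eq:value} into \eqref{eq:slope} yields
\begin{equation}\label{eq:slopebound}
|\chi_{n+1}'-1|\le k\big(\zeta+\varepsilon(1+\zeta)\big)+k(1+\varepsilon)\eta\Big(1+\frac2{\beta m}\Big).
\end{equation}
As $\eta\downarrow0$, the right-hand side tends to $k\zeta<\zeta/(1+\zeta)$. Fix $\eta$ so small that the right-hand sides of \eqref{eq:value} and \eqref{eq:slopebound} are at most $\eta/(1+\eta)$ and $\zeta/(1+\zeta)$, respectively. This choice does not depend on $n$. For $t>0$, the inequality $|r-1|\le t/(1+t)$ implies $r>0$ and $|1/r-1|\le t$. Hence $\chi_{n+1}'>0$, and $\omega_{n+1}=\chi_{n+1}^{-1}$ satisfies \eqref{eq:bounds}.

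\smallskip
\emph{Step 3: the first $N$ steps.} On each fixed $J_n$ the functions $q'$, $c'$, $c''$ and $\phi'$ are continuous, and $q'$, $c'$ and $\phi'$ do not vanish. If $\sup|\omega_n'-1|\to0$, then $\omega_n$ tends uniformly to the identity, and \eqref{eq:slope} shows that $\sup|\chi_{n+1}'-1|\to0$. So if $\sup|\omega_0'-1|$ is small enough, $\omega_0,\dots,\omega_N$ are defined and satisfy \eqref{eq:bounds}. By Step 2 the same then holds for all $n$. We choose such an $\omega_0$ with $\omega_0(v)\ge v$ on $J_0$ and strict inequality somewhere.

\smallskip
\emph{Step 4: the new distribution.} Let $\omega=\omega_n$ on $J_n$, and let $\omega$ be the identity on the rest of $[0,1]$. This is an increasing bijection of $[0,1]$. It is continuously differentiable on $(0,1)$, with $|\omega'-1|\le\zeta$. Put $Y=q(\omega(U))$. Then $q_Y=q\circ\omega$ and $\Fb_Y=\omega^{-1}\circ\Fb_X$. Hence $Y$ has the support of $X$, and $f_X/f_Y=\omega'\circ\Fb_Y$ is within $\zeta$ of one. In particular $Y$ is integrable and smooth.

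For every $w\in(0,1)$ we have
\[
\beta c'(w)\big\{\omega^{-1}(\phi(w))-\phi(w)\big\}=q_Y(w)-q_X(w).
\]
On $J_n$ this is \eqref{eq:recursion}. If $w\notin\bigcup_nJ_n$, then $\phi(w)\notin\bigcup_nJ_n$, because $\phi$ is injective and $\phi(w)<\phi(1)$; so both sides vanish. The substitution $x=c(w)$ now gives
\begin{align}
\beta\{\pi_Y(c(v))-\pi_X(c(v))\}
&=\beta\int_{c(v)}^{x^*}\{\Fb_Y(x)-\Fb_X(x)\}\dd x\notag\\
&=-\int_0^v\beta c'(w)\big\{\omega^{-1}(\phi(w))-\phi(w)\big\}\dd w=L_X(v)-L_Y(v).\label{eq:check}
\end{align}
Thus $c(v)$ also solves \eqref{eq:basic} for $Y$. By Lemma~\ref{lem:basic}, $X$ and $Y$ have the same $\delta$-curve.

Finally, put $I=\int_{-\infty}^{c(1)}\{\Fb_Y(x)-\Fb_X(x)\}\dd x$. Only $J_0$ meets $(\phi(1),1]$, so $I<0$ by the choice of $\omega_0$. By \eqref{eq:check} with $v=1$,
\[
\E[Y]-\E[X]=I+\pi_Y(c(1))-\pi_X(c(1))=I-(\E[Y]-\E[X])/\beta .
\]
Hence $\E[Y]-\E[X]=\beta I/(1+\beta)\ne0$.
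\end{proof}

\subsection{Proof of Theorem~\ref{thm:moments}}

For $\beta>1$ put
\[
\theta_0=\frac{\beta-1}{2\beta},\qquad
R_p(\beta)=\beta^{-1}\theta_0^{-(1-1/p)}=\beta^{-1/p}\Big(\frac2{\beta-1}\Big)^{1-1/p},
\]
with $1/\infty=0$. The function $R_p$ is strictly decreasing, and $R_p(\beta)\ge1$ if and only if $\beta\le\beta_p$.

\subsubsection*{Part (i)}

Suppose that $X_+\in\cL^p$ and that $X$ is $\delta$-indeterminate. We show that $\beta>\beta_p$. By Proposition~\ref{prop:orbit} we have $\beta>1$. Take the orbit given there, and write $\pi_n=\pi(x_n)$ and $\rho_n=\pi_{n+1}/\pi_n\in(0,1)$. Since $\Fb(x)\ge v_{n+1}$ for $x<x_{n+1}$,
\[
v_{n+1}(x_{n+1}-x_n)\le\int_{x_n}^{x_{n+1}}\Fb(x)\dd x=\pi_n-\pi_{n+1}.
\]
Dividing by \eqref{eq:orbit} gives
\begin{equation}\label{eq:key}
\frac{v_{n+1}}{v_n}\le\frac{1-\rho_n}{1+\beta\rho_n}.
\end{equation}

The function $t\mapsto\ln(1-e^t)-\ln(1+\beta e^t)$ is concave on $(-\infty,0)$. At $t=-\ln\beta$ it has value $\ln\theta_0$ and slope $-\kappa$, where $\kappa=1/(\beta-1)+1/2>0$. Bounding it by its tangent, we obtain $v_{n+1}/v_n\le\theta_0(\beta\rho_n)^{-\kappa}$ from \eqref{eq:key}. Multiplying these inequalities and using \eqref{eq:slow} yields
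\[
v_n\le v_0\,\theta_0^n\,(\beta^n\pi_n/\pi_0)^{-\kappa}\le C\theta_0^n
\]
for a constant $C$. By H\"older's inequality, $P(X>x_n)\le v_n$ and \eqref{eq:slow},
\[
\|(X-x_n)_+\|_p\ge\pi_n\,v_n^{-(1-1/p)}\ge C'R_p(\beta)^n
\]
for a constant $C'>0$. The left-hand side tends to zero, because $x_n\uparrow x^*$. For $p<\infty$ this follows by dominated convergence, and for $p=\infty$ the norm equals $x^*-x_n$. Hence $R_p(\beta)<1$, that is, $\beta>\beta_p$. \qed

\subsubsection*{Part (ii)}

Let $\beta>\beta_p$, so that $\beta>1$. Choose $\rho$ and $\theta$, and put $\lambda=\rho/\theta$, in such a way that
\begin{equation}\label{eq:parameters}
\frac1\beta<\rho<1,\qquad0<\theta<\frac{1-\rho}{1+\beta\rho},\qquad\lambda\theta^{1/p}<1 .
\end{equation}
This is possible. The first two conditions allow $(\rho,\theta)$ to approach $(1/\beta,\theta_0)$, and then $\lambda\theta^{1/p}$ tends to $R_p(\beta)<1$. Also fix $r\in(0,1)$ with $r^2\beta\rho>1$.

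Choose a continuously differentiable function $q$ on $[\theta,1]$ with $q'<0$ and
\[
q(\theta)=1,\qquad q(1)=0,\qquad q'(1)=-\frac1{r\lambda(1+\beta\theta)},\qquad q'(\theta)=\frac\lambda\theta\,q'(1).
\]
Such functions form a convex set, and nearly all of the descent can take place close to either endpoint. Their integrals therefore fill the interval $(0,1-\theta)$. By \eqref{eq:parameters} we can require in addition that
\begin{equation}\label{eq:integral}
\theta+\int_\theta^1q(w)\dd w=\frac{1-\rho}{1+\beta\rho}.
\end{equation}
Extend $q$ to $(0,1]$ by
\begin{equation}\label{eq:scaling}
q(\theta v)=1+\lambda q(v).
\end{equation}
By the boundary conditions, the extension is continuously differentiable with $q'<0$. Let $X=q(U)$. Since $0\le q\le\sum_{n\ge0}\lambda^n1_{(0,\theta^n)}$, we have $\|X\|_p\le\sum_{n\ge0}(\lambda\theta^{1/p})^n<\infty$. So $X$ is nonnegative, smooth and in $\cL^p$.

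By \eqref{eq:scaling}, $\pi(1)=\int_0^\theta(q(w)-1)\dd w=\rho\,\E[X]$. The left-hand side of \eqref{eq:integral} equals $\E[X]-\pi(1)$, so $\E[X]=1/(1+\beta\rho)$. Thus $L(1)+\beta\pi(1)=1$, and Lemma~\ref{lem:basic} gives $c(1)=1$ and $\phi(1)=\theta$. By \eqref{eq:derivatives}, as $v\uparrow1$,
\[
c'(v)\to-\frac1{1+\beta\theta},\qquad\frac{\phi(v)}v\to\theta,\qquad\phi'(v)\to r\theta,\qquad\frac{q'(v)}{c'(v)}\to\frac1{r\lambda}.
\]
Since $1/(r\lambda)<\beta r\theta$, we can choose $0<m<r\theta$ and $\mu>1/(r\lambda)$ with $\mu<\beta m$. Next choose $V=[v_*,1)$, with $\theta<v_*<1$, on which the three inequalities of Lemma~\ref{lem:construct}(a) hold and $\phi'\le\theta$. The last inequality and $\phi(1)=\theta$ give $\phi(V)\subset\theta V$.

Expectiles are equivariant under increasing affine maps. Hence \eqref{eq:scaling} gives $c(\theta v)=1+\lambda c(v)$, and therefore $\phi(\theta v)=\theta\phi(v)$. Taking $J_0\subset V$, we get $J_n\subset\theta^nV$ for all $n$. The functions $\phi(v)/v$, $\phi'(v)$ and $q'(v)/c'(v)$ are unchanged when $v$ is replaced by $\theta v$, so condition (a) holds with $N=0$. Condition (b) holds because $q'(\theta^nw)/q'(\theta^nv)=q'(w)/q'(v)$, and $q'$ is continuous and nonzero on $[v_*,1]$. Lemma~\ref{lem:construct} completes the proof. \qed

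\subsection{Proof of Theorem~\ref{thm:mda}}

We may assume $\beta>0$. In part (i) the other values are covered by Proposition~\ref{prop:similar}, and in part (ii) we have $\beta>\beta^*(\gamma)>0$.

\subsubsection*{The limiting tail}

Assume \textbf{(A1)}, and put $g_v(t)=\{q(tv)-q(v)\}/a(v)$ for $t\in(0,1)$. We first check that
\begin{equation}\label{eq:L1}
\int_0^1|g_v(t)-h_\gamma(t)|\dd t\to0\qquad\text{as }v\downarrow0 .
\end{equation}
Let $d(v)=q(v/2)-q(v)$. By \textbf{(A1)}, $d(v)/a(v)\to h_\gamma(1/2)>0$ and $d(v/2)/d(v)\to2^\gamma$. Fix $\gamma'$ with $\max(\gamma,0)<\gamma'<1$. For small $v$ we then have $d(2^{-j}v)\le2^{j\gamma'}d(v)$ for all $j\ge0$. Summing these dyadic increments gives $0\le g_v(t)\le Ct^{-\gamma'}$, and \eqref{eq:L1} follows by dominated convergence. Since $d(v)>0$ for small $v$, we also see that $X$ has no atom at $x^*$.

Let $Z=h_\gamma(U)$. Direct integration gives
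\[
\E[Z]=\frac1{1-\gamma},\qquad\E[(Z-h_\gamma(t))_+]=\frac{t^{1-\gamma}}{1-\gamma},\quad t\in(0,1].
\]
Let $z$ be the $\delta$th expectile of $Z$, and define $\theta\in(0,1)$ by $z=h_\gamma(\theta)$. With $\psi(y)=y+\beta y_+$, the equation $\E[\psi(Z-z)]=0$ becomes
\begin{equation}\label{eq:gpd}
(1-\gamma)z=1+\beta\theta^{1-\gamma}.
\end{equation}
The $\delta$th expectile of $g_v(U)$ is $z_v=\{c(v)-q(v)\}/a(v)$. The slopes of $\psi$ lie in $[1,1+\beta]$, so $|z_v-z|$ is at most $1+\beta$ times the integral in \eqref{eq:L1}. Hence $z_v\to z$.

We claim that
\begin{equation}\label{eq:sign}
(1-\gamma)z<2\ \text{ if }\beta<\beta^*(\gamma),\qquad(1-\gamma)z>2\ \text{ if }\beta>\beta^*(\gamma).
\end{equation}
Put $\bar z=2/(1-\gamma)$. The sign of $z-\bar z$ is that of
\[
\E[\psi(Z-\bar z)]=\beta\,\E[(Z-\bar z)_+]-\frac1{1-\gamma}.
\]
If $\gamma\le-1$, then $Z\le1/|\gamma|\le\bar z$, and the sign is negative. If $|\gamma|<1$, then $\bar z=h_\gamma(t_0)$ with $t_0=((1-\gamma)/(1+\gamma))^{1/\gamma}$, read as $e^{-2}$ for $\gamma=0$. The sign is then that of $\beta t_0^{1-\gamma}-1=\beta/\beta^*(\gamma)-1$. This proves \eqref{eq:sign}.

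\subsubsection*{Part (i)}

Suppose that $X$ is $\delta$-indeterminate, and take the orbit of Proposition~\ref{prop:orbit}. Then $v_n\le P(X\ge x_n)\to0$. For large $n$ and every $t\in(0,1)$ we have $q(v_n)\le x_n\le q(tv_n)$. Since $h_\gamma(t)\to0$ as $t\uparrow1$, it follows that $\{x_n-q(v_n)\}/a(v_n)\to0$. Using $z_{v_n}\to z$, \eqref{eq:dual} and \eqref{eq:L1}, we obtain
\[
\frac{x_{n+1}-x_n}{a(v_n)}\to z,\qquad
\frac{\pi(x_n)}{v_na(v_n)}=\int_0^1g_{v_n}(t)\dd t-\frac{x_n-q(v_n)}{a(v_n)}\to\frac1{1-\gamma}.
\]
By \eqref{eq:orbit}, $\beta\pi(x_{n+1})/\pi(x_n)\to(1-\gamma)z-1$. For $\beta<\beta^*(\gamma)$ this limit is smaller than one, by \eqref{eq:sign}. Then $\beta^n\pi(x_n)\to0$, which contradicts \eqref{eq:slow}. \qed

\subsubsection*{Part (ii)}

Assume \textbf{(A2)}, and take $a(v)=-vq'(v)$. We verify the conditions of Lemma~\ref{lem:construct} for an arbitrary choice of $J_0$.

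We have $g_v(\phi(v)/v)=z_v\to h_\gamma(\theta)$. The functions $g_v$ are decreasing and their limit is strictly decreasing, so $\phi(v)/v\to\theta$ as $v\downarrow0$. Combining $\theta^{-\gamma}=1+\gamma z$ with \eqref{eq:gpd} gives $z=\theta^{-\gamma}(1+\beta\theta)$. By \eqref{eq:derivatives} and the locally uniform convergence in \textbf{(A2)},
\[
\frac{c'(v)}{q'(v)}=\frac{z_v}{1+\beta\phi(v)/v}\to\theta^{-\gamma},\qquad
\phi'(v)=\frac{c'(v)}{q'(v)}\cdot\frac{q'(v)}{q'(\phi(v))}\to\theta^{-\gamma}\theta^{1+\gamma}=\theta .
\]
For $\beta>\beta^*(\gamma)$, relations \eqref{eq:gpd} and \eqref{eq:sign} give $\theta^\gamma<\beta\theta$. So we can choose $0<m<\theta$ and $\mu>\theta^\gamma$ with $\mu<\beta m$. As the intervals $J_n$ tend to $0$, condition (a) holds for large $N$.

For condition (b), let $\epsilon>0$. For all but finitely many $n$, we have $|q'(tv)/q'(v)-t^{-\gamma-1}|\le\epsilon$ for $v\in J_n$ and $t\in[1/2,2]$. On the remaining intervals $q'$ is uniformly continuous and bounded away from zero. Hence $\limsup_{\eta\downarrow0}\varepsilon(\eta)\le\epsilon$, and (b) follows. Lemma~\ref{lem:construct} completes the proof. \qed

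\begin{thebibliography}{99}

\bibitem[Arnold and Brockett(1983)]{AB1983}
Arnold, B.~C. and Brockett, P.~L. (1983). When does the $\beta$th percentile residual life function determine the distribution? \emph{Operations Research}, 31, 391--396.

\bibitem[Assa et~al.(2022)]{ALW2022}
Assa, H., Lin, L. and Wang, R. (2022). Calibrating distribution models from PELVE. arXiv:2204.08882.

\bibitem[Bingham et~al.(1987)]{BGT1987}
Bingham, N.~H., Goldie, C.~M. and Teugels, J.~L. (1987). \emph{Regular Variation}. Cambridge University Press.

\bibitem[Chan(1967)]{Chan1967}
Chan, L.~K. (1967). On a characterization of distributions by expected values of extreme order statistics. \emph{American Mathematical Monthly}, 74, 950--951.

\bibitem[Daouia et~al.(2019)]{DGS2019}
Daouia, A., Gijbels, I. and Stupfler, G. (2019). Extremiles: a new perspective on asymmetric least squares. \emph{Journal of the American Statistical Association}, 114, 1366--1381.

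\bibitem[Debrauwer et~al.(2024)]{DGH2024}
Debrauwer, D., Gijbels, I. and Herrmann, K. (2024). Generalized extremiles and risk measures of distorted random variables. arXiv:2405.11248.

\bibitem[de~Haan and Ferreira(2006)]{dHF2006}
de~Haan, L. and Ferreira, A. (2006). \emph{Extreme Value Theory: An Introduction}. Springer.

\bibitem[Fissler et~al.(2024)]{FLWW2024}
Fissler, T., Liu, F., Wang, R. and Wei, L. (2024). Elicitability and identifiability of tail risk measures. arXiv:2404.14136.

\bibitem[Hirsch et~al.(1977)]{HPS1977}
Hirsch, M.~W., Pugh, C.~C. and Shub, M. (1977). \emph{Invariant Manifolds}. Lecture Notes in Mathematics 583. Springer.

\bibitem[Hoeffding(1953)]{Hoeffding1953}
Hoeffding, W. (1953). On the distribution of the expected values of the order statistics. \emph{Annals of Mathematical Statistics}, 24, 93--100.

\bibitem[Joe(1985)]{Joe1985}
Joe, H. (1985). Characterizations of life distributions from percentile residual lifetimes. \emph{Annals of the Institute of Statistical Mathematics}, 37, 165--172.

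\bibitem[Lin(2009)]{Lin2009}
Lin, G.~D. (2009). On the characterization of life distributions via percentile residual lifetimes. \emph{Sankhy\=a A}, 71, 64--72.

\bibitem[Liu and Wang(2021)]{LW2021}
Liu, F. and Wang, R. (2021). A theory for measures of tail risk. \emph{Mathematics of Operations Research}, 46, 1109--1128.

\bibitem[Newey and Powell(1987)]{NP1987}
Newey, W.~K. and Powell, J.~L. (1987). Asymmetric least squares estimation and testing. \emph{Econometrica}, 55, 819--847.

\bibitem[Ogryczak and Ruszczy\'nski(2002)]{OR2002}
Ogryczak, W. and Ruszczy\'nski, A. (2002). Dual stochastic dominance and related mean-risk models. \emph{SIAM Journal on Optimization}, 13, 60--78.

\bibitem[Rockafellar and Uryasev(2002)]{RU2002}
Rockafellar, R.~T. and Uryasev, S. (2002). Conditional value-at-risk for general loss distributions. \emph{Journal of Banking \& Finance}, 26, 1443--1471.

\end{thebibliography}

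\end{document}
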